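\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\usepackage[colorlinks=true,urlcolor=red,linkcolor=blue,citecolor=red]{hyperref}

\title{An elementary proof of null controllability for a degenerate parabolic
equation with a memory kernel decaying exponentially at the final time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allal and Fragnelli proved that a one-dimensional, weakly or strongly degenerate
heat equation with memory is null controllable from any interior open set if,
up to a polynomial factor, its kernel is bounded by $e^{-c/(T-t)^4}$ with $c$
large. We give a short, self-contained proof which needs no Carleman estimate,
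no duality and no fixed point theorem. The control is explicit. It is built from
one multiplier inequality and Lagrange interpolation, and the memory is handled
by Gronwall's lemma. The proof only requires the weaker decay
$e^{-\kappa/(T-t)}$, where $\kappa$ is an explicit constant determined by the
diffusion coefficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note deals with the null controllability of the system
\begin{equation}\label{memory}
\left\{
\begin{array}{ll}
\displaystyle y_t-(a(x)y_x)_x=\int_0^t b(t,s,x)\,y(s,x)\,ds+1_\omega u,
 & (t,x)\in Q,\\[2mm]
y(t,1)=0, & t\in(0,T),\\[1mm]
y(t,0)=0\ \ (WD)\quad\text{or}\quad (ay_x)(t,0)=0\ \ (SD), & t\in(0,T),\\[1mm]
y(0,x)=y_0(x), & x\in(0,1),
\end{array}
\right.
\end{equation}
where $Q=(0,T)\times(0,1)$, the control $u$ acts on a nonempty open set
$\omega\Subset(0,1)$, and $b\in L^\infty((0,T)\times Q)$. The diffusion
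coefficient satisfies
\begin{equation}\label{hyp-a}
\begin{gathered}
a\in C([0,1])\cap C^1((0,1]),\qquad a(0)=0,\\
a(x)>0\quad\text{and}\quad xa'(x)\le\alpha\,a(x)\qquad\text{for }x\in(0,1].
\end{gathered}
\end{equation}
In the weakly degenerate case (WD) we take $\alpha\in[0,1)$. In the strongly
degenerate case (SD) we take $\alpha\in[1,2)$ and also require $a\in C^1([0,1])$.
The model coefficient is $x^\alpha$ with $0<\alpha<2$. The system is called null
controllable if every $y_0\in L^2(0,1)$ admits a control $u\in L^2(Q)$ for which
$y(T,\cdot)=0$.

For $b=0$, null controllability was obtained from Carleman estimates in
\cite{ACF,CMV08}. A memory term can destroy this property, even for the heat
equation: see Guerrero and Imanuvilov \cite{GI} and Zhou and Gao \cite{ZG} for
constant kernels, and Souza and Vanlaere \cite{SV} for kernels depending on $x$.
On the positive side, Tao and Gao \cite{TG} showed that the nondegenerate
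equation is null controllable when $e^{C/(T-t)}b$ is bounded for a suitable $C$.

The degenerate system \eqref{memory} was treated by Allal and Fragnelli. Their
main result \cite[Theorem 5.2]{AF} gives null controllability under the condition
\begin{equation}\label{hyp-AF}
(T-t)^{2k}\,e^{c/(T-t)^4}\,b\in L^\infty((0,T)\times Q).
\end{equation}
Here $k\ge0$, and $c>0$ is a large constant formed from the parameters of a
Carleman weight. They remark that the power $4$ can be lowered to $2$, and in
the (SD) case they impose a further monotonicity condition on $a$ near $0$.
Starting from known Carleman estimates, they derive one whose weight is bounded
at $t=0$. They then control a nonhomogeneous equation by a weighted variational
argument, apply Kakutani's theorem, and finally pass from regular to $L^2$
initial data. The later papers \cite{AFS21,AFS23}, on singular equations and on
coupled systems, also combine Carleman estimates with Kakutani's theorem. We are
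not aware of a simpler proof in the literature.

Our aim is to prove this theorem by elementary means. We show in Theorem
\ref{thm:main} that, under \eqref{hyp-a}, system \eqref{memory} is null
controllable in both cases as soon as
\begin{equation}\label{hyp-b}
e^{\kappa/(T-t)}\,b\in L^\infty((0,T)\times Q),\qquad
\kappa:=\frac{9600}{(2-\alpha)^2\,a(1)}.
\end{equation}
Condition \eqref{hyp-AF} implies \eqref{hyp-b} for all $k\ge0$ and $c>0$, so the
theorem of \cite{AF} is recovered in full. No controllability or observability
result is used, not even for $b=0$. We rely only on textbook facts about
self-adjoint operators and their semigroups.

The proof has three steps. First, one integration by parts shows that the square
roots of the eigenvalues of $-(a\,\cdot\,')'$ are uniformly separated, and that
the normalized eigenfunctions have $L^2(\omega)$ norms bounded away from zero.
Next, Lagrange interpolation gives, for the equation without memory and in time
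$\tau$, a control of size $O(e^{K/\tau})$ which leaves a final state of size
$O(e^{-2K/\tau})$, where $K=\kappa/4$. Finally, we apply this control to
\eqref{memory} on successive intervals of lengths $T/2,T/4,\dots$, each time
ignoring the memory. The error left by one interval is small enough to offset
the cost of the next. This yields
\[
\|u(t)\|_{L^2(0,1)}\le C\max_{0\le s\le t}\|y(s)\|_{L^2(0,1)},
\]
and Gronwall's lemma finishes the proof.

\begin{remark}
Several ideas come from earlier work. The multiplier $xf'$ was used for
degenerate wave equations by Alabau-Boussouira, Cannarsa and Leugering
\cite{ACL}, and Lemma \ref{lem:mult} is a stationary form of their computation.
Section \ref{sec:free} is a finite version of the moment method of Fattorini and
Russell \cite{FR}. The form of the distributed control goes back to Lagnese
\cite{La}, and isolating one exponential by a polynomial in equally spaced
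samples is a classical device, familiar from Tur\'an's method \cite{Tu}. For
$a=x^\alpha$, where Bessel functions are available, the moment method is carried
out in \cite{CMV18}. Cancelling low frequencies and letting the others decay, on
shrinking intervals, is the strategy of Lebeau and Robbiano \cite{LR}. Buffe and
Phung \cite{BP} use it in feedback form for $a=x^\alpha$ and $b=0$. Restarting a
control on such intervals in order to absorb a prescribed decaying source is the
method of Liu, Takahashi and Tucsnak \cite{LTT}.

The simplification here comes from running the last two iterations as a single
one, directly on \eqref{memory}. Since the memory depends only on the past, the
control can be constructed forward in time and no fixed point is needed. Since
each step may leave an error, finitely many moments suffice at each step.
\end{remark}

Section \ref{sec:wp} fixes the functional setting. The three steps occupy
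Sections \ref{sec:spec}, \ref{sec:free} and \ref{sec:mem}. Section
\ref{sec:comments} covers degeneracy at $x=1$ and at both endpoints.

\section{Well-posedness results}\label{sec:wp}

All functions are real valued, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$
refer to $L^2(0,1)$. In the (SD) case let
\[
H^1_a:=\big\{f\in L^2(0,1):\ f\text{ locally a.c. in }(0,1],\
\sqrt a f'\in L^2(0,1),\ f(1)=0\big\},
\]
where a.c.\ stands for absolutely continuous. In the (WD) case we also require
that $f$ be a.c.\ in $[0,1]$ with $f(0)=0$. In both cases we set
\[
H^2_a:=\{f\in H^1_a:\ af'\in H^1(0,1)\},\qquad
Af:=-(af')'\quad\text{for }f\in H^2_a .
\]
As is well known (see \cite{ACF,CMP}),
\begin{equation}\label{form}
\langle Af,g\rangle=\int_0^1af'g'\,dx,\qquad f\in H^2_a,\ g\in H^1_a .
\end{equation}
Indeed, $af'g$ has an integrable derivative, hence a limit at $0$. In the (WD)
case this limit vanishes because $g(0)=0$. In the (SD) case $(af')^2/a$ is
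integrable and $1/a$ is not, so $(af')(0)=0$ and $af'=O(\sqrt x)$. A nonzero
limit would then contradict $g\in L^2(0,1)$.

Thus $A$ is the nonnegative self-adjoint operator associated with the closed
form in \eqref{form}, and $\|e^{-tA}\|\le1$. By the standard theory of such
operators, for $y_0\in L^2(0,1)$ and $F\in L^2(Q)$ the problem $y'+Ay=F$,
$y(0)=y_0$ has a unique solution in
\[
W_T:=C([0,T];L^2(0,1))\cap L^2(0,T;H^1_a),
\]
given by Duhamel's formula. If $y_0\in H^1_a$, this solution lies in
\[
Z_T:=H^1(0,T;L^2(0,1))\cap L^2(0,T;H^2_a).
\]
We use the notation
\[
(By)(t):=\int_0^tb(t,s,\cdot)\,y(s)\,ds,\qquad
M_y(t):=\max_{0\le s\le t}\|y(s)\|,
\]
so that \eqref{memory} is equivalent to
\begin{equation}\label{duhamel}
y(t)=e^{-tA}y_0+\int_0^te^{-(t-r)A}\big((By)(r)+1_\omega u(r)\big)\,dr .
\end{equation}

\begin{proposition}\label{prop:wp}
For $y_0\in L^2(0,1)$ and $u\in L^2(Q)$, system \eqref{memory} has a unique
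solution $y\in W_T$, and $y\in Z_T$ if $y_0\in H^1_a$. The same holds on every
interval $[0,T']$ with $0<T'<T$.
\end{proposition}

\begin{proof}
The operator $(Vy)(t):=\int_0^te^{-(t-r)A}(By)(r)\,dr$ satisfies
$M_{Vy}(t)\le T\|b\|_\infty\int_0^tM_y(r)\,dr$. Hence, for $T'\le T$, the norm of
$V^n$ on $C([0,T'];L^2(0,1))$ is at most $(T^2\|b\|_\infty)^n/n!$. So $I-V$ is
invertible and \eqref{duhamel} has a unique continuous solution. Its regularity
follows by taking $F=By+1_\omega u$ above.
\end{proof}

\section{Spectral estimates}\label{sec:spec}

In this section and the next, $C$ denotes positive constants depending only on
$a$, $\alpha$, $\omega$ and $T$. Put
\[
\delta:=\tfrac12(2-\alpha)\sqrt{a(1)}.
\]
By \eqref{hyp-a} the function $a(x)/x^\alpha$ is nonincreasing, so
\begin{equation}\label{a-lower}
a(x)\ge a(1)\,x^\alpha\ge a(1)\,x^2,\qquad x\in(0,1].
\end{equation}
For $f\in H^1_a$, the Cauchy--Schwarz inequality gives
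$f(x)^2\le G(x)\|\sqrt af'\|^2$, where
\[
G(x):=\int_x^1\frac{dr}{a(r)},\qquad
\int_0^1G\,dx=\int_0^1\frac{r\,dr}{a(r)}\le\frac1{(2-\alpha)a(1)}\le\frac1{\delta^2}.
\]
In particular $\delta\|f\|\le\|\sqrt af'\|$. Moreover, by the Arzel\`a--Ascoli
theorem, a bounded sequence in $H^1_a$ has a subsequence converging pointwise in
$(0,1]$, and hence in $L^2(0,1)$ by dominated convergence. So $A$ has compact
resolvent, and $L^2(0,1)$ has an orthonormal basis $(\varphi_j)_{j\ge1}$ with
\[
A\varphi_j=\mu_j^2\varphi_j,\qquad \delta\le\mu_1\le\mu_2\le\cdots .
\]
The remaining information on $A$ comes from the following inequality.

\begin{lemma}\label{lem:mult}
For every $f\in H^2_a$ and $\lambda\ge0$,
\[
(2-\alpha)\|\sqrt af'\|^2\le a(1)f'(1)^2
+\frac2{\sqrt{a(1)}}\,\|Af-\lambda f\|\,\|\sqrt af'\| .
\]
\end{lemma}

\begin{proof}
Set $g:=Af-\lambda f$ and $E:=a(f')^2+\lambda f^2\ge0$. For $0<\varepsilon<1$ we
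have $f\in H^2(\varepsilon,1)$ and
\begin{equation}\label{Eprime}
E'=-a'(f')^2-2f'g .
\end{equation}
By \eqref{hyp-a}, it follows that
$(xE)'\ge(1-\alpha)a(f')^2+\lambda f^2-2xf'g$. Integrate over $(\varepsilon,1)$,
drop the term $-\varepsilon E(\varepsilon)\le0$, and let $\varepsilon\to0$; note
that $xf'\in L^2(0,1)$ by \eqref{a-lower}. Since
$\lambda\|f\|^2=\|\sqrt af'\|^2-\langle g,f\rangle$ by \eqref{form}, we obtain
\[
a(1)f'(1)^2\ge(2-\alpha)\|\sqrt af'\|^2-\langle g,f+2xf'\rangle .
\]
Integrating $(f+2xf')^2\le2(xf^2)'+4x^2(f')^2$ in the same way, and using
\eqref{a-lower}, we get
$\|f+2xf'\|\le2\|xf'\|\le2\|\sqrt af'\|/\sqrt{a(1)}$. The lemma follows.
\end{proof}

\begin{proposition}\label{prop:spec}
For every $j\ge1$,
\[
\mu_{j+1}-\mu_j\ge\delta,\qquad \mu_j\ge j\delta,\qquad
m_j:=\int_\omega\varphi_j^2\,dx\ge\frac1C .
\]
\end{proposition}

\begin{proof}
Choose a nonzero $f=c_1\varphi_j+c_2\varphi_{j+1}$ with $f'(1)=0$, and let
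$\lambda=\mu_j\mu_{j+1}$. Then
\[
Af-\lambda f=(\mu_{j+1}-\mu_j)(-c_1\mu_j\varphi_j+c_2\mu_{j+1}\varphi_{j+1}),
\]
so $\|Af-\lambda f\|=(\mu_{j+1}-\mu_j)\|\sqrt af'\|$. Lemma \ref{lem:mult} now
reads $\mu_{j+1}-\mu_j\ge\delta$. As $\mu_1\ge\delta$, we also have
$\mu_j\ge j\delta$.

Next take $f=\varphi_j$ and $\lambda=\mu_j^2$, and let $E$ be as above. Fix
$\chi\in C_c^\infty(\omega)$ with $\|\chi\|=1$. Lemma \ref{lem:mult} gives
$E(1)\ge(2-\alpha)\lambda$, and \eqref{Eprime} gives
$|E'|\le(|a'|/a)E\le CE$ on $[\inf\omega,1]$. Therefore $\lambda\le CE$ on
$\omega$. Testing $Af=\lambda f$ against $\chi^2f$, we find
\begin{align*}
\int_0^1a\chi^2(f')^2
&=\lambda\int_0^1\chi^2f^2-2\int_0^1a\chi\chi'ff'\\
&\le\lambda\int_0^1\chi^2f^2+\frac12\int_0^1a\chi^2(f')^2
+2\int_0^1a(\chi')^2f^2 .
\end{align*}
Hence $\lambda\le C\int_0^1\chi^2E\le C(\lambda+1)m_j$. Since
$\lambda\ge\delta^2$, this bounds $m_j$ from below.
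\end{proof}

\section{An explicit control for the system without memory}\label{sec:free}

We first solve a finite moment problem with step functions.

\begin{lemma}\label{lem:bio}
Let $\mu>0$ and let $N$ be the number of indices $j$ with $\mu_j\le\mu$, so that
$N\le\mu/\delta$. There are step functions $q_1,\dots,q_N$ on $\mathbb R$,
vanishing outside $[0,1/(\delta\mu)]$, such that for $1\le i,j\le N$
\[
\int_{\mathbb R}q_j(t)\,e^{-\mu_i^2t}\,dt=
\begin{cases}1,&i=j,\\0,&i\ne j,\end{cases}
\qquad\text{and}\qquad |q_j|\le3\mu^2e^{8\mu/\delta}.
\]
\end{lemma}

\begin{proof}
Let $h:=\mu^{-2}$, $R:=2\mu/\delta$ and $r_i:=e^{-h\mu_i^2}\in[e^{-1},1]$ for
$i\le N$. Consider the Lagrange polynomials
\[
P_j(X):=\prod_{i\le N,\ i\ne j}\frac{X-r_i}{r_j-r_i}=\sum_{l=0}^{N-1}p_{j,l}X^l ,
\]
and put $w_j:=\int_0^he^{-\mu_j^2t}\,dt\ge h/3$. Define $q_j:=p_{j,l}/w_j$ on
$[lh,(l+1)h)$ for $0\le l<N$, and $q_j:=0$ elsewhere. Then $Nh\le1/(\delta\mu)$
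and
\[
\int_{\mathbb R}q_j(t)\,e^{-\mu_i^2t}\,dt=\frac{w_i}{w_j}\,P_j(r_i),
\]
which gives the required moments.

It remains to show that $|p_{j,l}|\le e^{4R}$. By the mean value theorem and
Proposition \ref{prop:spec},
\[
|r_j-r_i|\ge\frac h4\,|\mu_j-\mu_i|\,(\mu_j+\mu_i)\ge\frac{|j-i|\,i}{R^2}.
\]
Since $n!/R^n\ge e^{-R}$ for every $n\ge0$, we deduce that
\[
\prod_{i\ne j}|r_j-r_i|\ge
\frac{(j-1)!}{R^{j-1}}\cdot\frac{(N-j)!}{R^{N-j}}\cdot\frac{(N-1)!}{R^{N-1}}
\ge e^{-3R}.
\]
The coefficients of $\prod_{i\ne j}(X-r_i)$ have modulus at most $2^N\le e^R$,
and the bound follows.
\end{proof}

Now consider, for $0<\tau\le T$, the problem
\begin{equation}\label{free}
z'+Az=1_\omega v\quad\text{in }(0,\tau),\qquad z(0)=\xi ,
\end{equation}
and set $K:=600/\delta^2$. The constant in \eqref{hyp-b} is $\kappa=4K$.

\begin{theorem}\label{thm:step}
For every $\tau\in(0,T]$ and $\xi\in L^2(0,1)$ there is a step function
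$v:[0,\tau]\to L^2(0,1)$ such that $v$ and the solution $z$ of \eqref{free}
satisfy
\[
\sup_{0\le t\le\tau}\|v(t)\|\le Ce^{K/\tau}\|\xi\|,\qquad
\|z(\tau)\|\le Ce^{-2K/\tau}\|\xi\| ,
\]
with $C$ independent of $\tau$ and $\xi$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:bio} with $\mu:=60/(\delta\tau)$. For this value,
\[
\frac1{\delta\mu}<\frac\tau2,\qquad \frac{10\mu}\delta=\frac K\tau,\qquad
\frac{\mu^2\tau}2=\frac{3K}\tau .
\]
Define (with $v=0$ if $N=0$)
\begin{equation}\label{control}
v(t):=-\sum_{j=1}^N\frac{e^{-\mu_j^2\tau/2}\langle\xi,\varphi_j\rangle}{m_j}\,
q_j\Big(\frac\tau2-t\Big)\,\varphi_j .
\end{equation}
By Proposition \ref{prop:spec} and Lemma \ref{lem:bio},
\[
\|v(t)\|\le C\mu^3e^{8\mu/\delta}\|\xi\|\le Ce^{10\mu/\delta}\|\xi\|
=Ce^{K/\tau}\|\xi\| .
\]
For $i\le N$, the moment conditions give
\[
\langle z(\tau/2),\varphi_i\rangle
=e^{-\mu_i^2\tau/2}\langle\xi,\varphi_i\rangle
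+\int_0^{\tau/2}e^{-\mu_i^2(\tau/2-t)}\langle1_\omega v(t),\varphi_i\rangle\,dt=0 .
\]
So $z(\tau/2)$ involves only eigenfunctions with $\mu_i>\mu$. As $v=0$ on
$(\tau/2,\tau]$, we conclude that
\[
\|z(\tau)\|\le e^{-\mu^2\tau/2}\|z(\tau/2)\|
\le e^{-3K/\tau}\big(1+CTe^{K/\tau}\big)\|\xi\|\le Ce^{-2K/\tau}\|\xi\|.\qedhere
\]
\end{proof}

\section{Null controllability for the system with memory}\label{sec:mem}

\begin{theorem}\label{thm:main}
Let $T>0$, let $a$ satisfy \eqref{hyp-a} in the (WD) or the (SD) case, and let
$b$ satisfy \eqref{hyp-b}. For every $y_0\in L^2(0,1)$ there is a control
$u\in L^\infty(0,T;L^2(0,1))\subset L^2(Q)$ for which the solution $y\in W_T$ of
\eqref{memory} satisfies
\[
y(T,\cdot)=0\quad\text{in }(0,1).
\]
Moreover $\sup_t\|u(t)\|\le C\|y_0\|$ with $C$ independent of $y_0$, and
$y\in Z_T$ if $y_0\in H^1_a$.
\end{theorem}

\begin{proof}
Here $C$ may also depend on $\|e^{\kappa/(T-t)}b\|_\infty$, but never on $n$,
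$t$ or $y_0$. For $n\ge0$ let
\[
t_n:=T-2^{-n}T,\qquad \tau_n:=t_{n+1}-t_n=2^{-n-1}T .
\]
We construct $u$ and $y$ recursively, starting from $y(0)=y_0$. Suppose that $u$
is known on $[0,t_n)$, so that $y$ is known on $[0,t_n]$ by Proposition
\ref{prop:wp}. Let $v_n$ and $z_n$ be given by Theorem \ref{thm:step} with
$\tau=\tau_n$ and $\xi=y(t_n)$, and put
\[
u(t):=v_n(t-t_n),\qquad t_n\le t<t_{n+1}.
\]
This defines $u$ on $[0,T)$, together with a continuous solution $y$ of
\eqref{duhamel} on $[0,T)$. Write $M:=M_y$.

On $(t_n,t_{n+1})$ we have $T-t\le2\tau_n$. Since $\kappa=4K$, condition
\eqref{hyp-b} gives
\begin{equation}\label{mem-small}
\|(By)(t)\|\le Ce^{-2K/\tau_n}M(t)\qquad\text{for a.e. }t\in(t_n,t_{n+1}).
\end{equation}
Note that $By$ contains the whole history from time $0$. By Duhamel's formula,
\[
y(t_{n+1})=z_n(\tau_n)+\int_{t_n}^{t_{n+1}}e^{-(t_{n+1}-r)A}(By)(r)\,dr .
\]
By Theorem \ref{thm:step} and \eqref{mem-small}, both terms on the right have
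norm at most $Ce^{-2K/\tau_n}M(t_{n+1})$. As $2/\tau_n=1/\tau_{n+1}$, this proves
\begin{equation}\label{nodes}
\|y(t_n)\|\le Ce^{-K/\tau_n}M(t_n)
\end{equation}
for $n\ge1$. After enlarging $C$, it holds for $n=0$ too. Consequently, for
$t_n\le t<t_{n+1}$,
\begin{equation}\label{u-bound}
\|u(t)\|\le Ce^{K/\tau_n}\|y(t_n)\|\le CM(t).
\end{equation}
Inserting \eqref{mem-small} and \eqref{u-bound} into \eqref{duhamel}, we get
\[
M(t)\le\|y_0\|+C\int_0^tM(r)\,dr,\qquad 0\le t<T .
\]
Gronwall's lemma gives $M\le e^{CT}\|y_0\|$ on $[0,T)$, and then
$\sup_t\|u(t)\|\le C\|y_0\|$ by \eqref{u-bound}. By Proposition \ref{prop:wp},
the solution of \eqref{memory} with this control has the stated regularity and
coincides with $y$ on $[0,T)$. It is continuous at $T$, so \eqref{nodes} yields
$y(T)=\lim_ny(t_n)=0$.
\end{proof}

The theorem of Allal and Fragnelli is the case $p=4$ of the next statement.

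\begin{theorem}\label{thm:AF}
The conclusions of Theorem \ref{thm:main} remain true if \eqref{hyp-b} is
replaced by
\begin{equation}\label{hyp-p}
(T-t)^{2k}\,e^{c/(T-t)^p}\,b\in L^\infty((0,T)\times Q)
\end{equation}
for some $k\ge0$, $c>0$ and $p>1$.
\end{theorem}

\begin{proof}
The function $r\mapsto r^{-2k}\exp(\kappa/r-c/r^p)$ is bounded on $(0,T]$, so
\eqref{hyp-p} implies \eqref{hyp-b}.
\end{proof}

\begin{remark}
In the notation of \cite{AF}, Theorems 5.1 and 5.2 of that paper assume
\eqref{hyp-p} with $p=4$ and $c=(4/T)^4s\gamma d$, where $s$, $\gamma$ and $d$
are positive Carleman parameters. Both theorems are contained in Theorem
\ref{thm:AF}, whatever the values of these parameters. So is the variant with
$p=2$ mentioned there.
\end{remark}

\section{Comments}\label{sec:comments}

The two extensions in \cite[Section 6]{AF} follow as well.

\subsection{Degeneracy at $x=1$}

Suppose that $x\mapsto a(1-x)$ satisfies \eqref{hyp-a}, in the (WD) or the (SD)
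case, and exchange the roles of the endpoints in \eqref{memory}. The reflection
$x\mapsto1-x$ preserves \eqref{hyp-p}. Under that condition, Theorem
\ref{thm:AF} therefore gives null controllability. This contains
\cite[Theorem 6.1]{AF}.

\subsection{Degeneracy at both endpoints}

Let $a(0)=a(1)=0$ and choose $x_1,x_2$ with
$\omega\Subset(x_1,x_2)\Subset(0,1)$. Assume that $x\mapsto a(x_2x)$ and
$x\mapsto a(1-(1-x_1)x)$ each satisfy \eqref{hyp-a}, in the (WD) or the (SD)
case, and impose the corresponding boundary condition at each endpoint. This
covers the four classes considered in \cite[Theorem 6.2]{AF}. Assume also
\eqref{hyp-p}.

We use the gluing argument of \cite{AF}. After affine changes of variable,
Theorem \ref{thm:AF} provides controlled solutions $(y_1,u_1)$ on $(0,x_2)$ and
$(y_2,u_2)$ on $(x_1,1)$. They start from the restrictions of $y_0$, satisfy a
Dirichlet condition at the new endpoint, and vanish at time $T$. Take a smooth
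$\chi$ equal to $1$ near $[0,x_1]$ and to $0$ near $[x_2,1]$, with $\chi'$
supported in $\omega$. Multiplication by $\chi$ commutes with $B$. Hence
$y:=\chi y_1+(1-\chi)y_2$ solves the equation in $Q$ with the control
\[
u:=\chi u_1+(1-\chi)u_2-2a\chi'(y_1-y_2)_x-(a\chi')'(y_1-y_2)\in L^2(Q),
\]
and satisfies $y(0)=y_0$ and $y(T)=0$.

\medskip
\noindent{\bf Final comments.}
The control of Theorem \ref{thm:main} is a linear feedback. On $[t_n,t_{n+1})$ it
is computed by \eqref{control} from finitely many Fourier coefficients of
$y(t_n)$, by a rule which does not involve $b$. The same rule thus works for
every kernel satisfying \eqref{hyp-b}. That condition has the same form as the
one in \cite{TG} for the nondegenerate equation, and $\kappa$ depends neither on
$\omega$ nor on $T$. We have not optimized $\kappa$, and we do not claim that
\eqref{hyp-b} is necessary.

\end{document}
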